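# More Data Can Widen the Robustness–Accuracy Gap for Every Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers trained to resist adversarial perturbations tend to lose accuracy on clean data. For one form of adversarial training, this gap is known to grow with the sample size. We ask whether a better algorithm can avoid this. We first prove a general law: in every binary learning problem and every norm, the achievable pairs of standard and robust error are determined, up to a factor of two, by learning problems at the three radii $0$, $\varepsilon/2$ and $\varepsilon$. We then compute the achievable region over all learners in the Gaussian model under $\ell_\infty$ attacks. There are Gaussian models with a nearly perfect classifier in which more data raises the gap of every learner with robust error $\beta$ from almost $0$ to almost $\beta$, the largest value possible. We also characterize the learning curves of optimally robust learners in this model. For noise-free hypothesis classes, we classify the possible trade-offs up to a logarithmic factor.

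## 1 Introduction

Small perturbations of the input can defeat an accurate classifier (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) protects against them, but usually lowers accuracy on unperturbed data. The difference between the clean test errors of a robust and a standard model is called the *cross generalization gap*.

Chen, Min, Zhang and Karbasi (2020) discovered that this gap can increase with the size of the training set, even when it vanishes with infinite data. Their theorems concern one estimator: adversarial training of a box-constrained linear model under a linear loss. They suggested that closing the gap might take new training methods.

The underlying question is whether the gap belongs to the algorithm or to the learning problem. Answering it requires knowing which pairs of standard and robust error can be achieved from $n$ examples by any method at all. We study this region under the 0–1 loss, with no restriction on the learner or on the form of its output.

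### 1.1 Our Contributions

We start with a reduction that holds in every binary problem (Theorem 1). Being accurate and $\varepsilon$-robust at once is equivalent, up to a factor of two, to three separate tasks: being accurate, being $\varepsilon$-robust, and being $\varepsilon/2$-robust with unequal error budgets for the two classes.

Our main result (Theorem 2) solves these tasks in the Gaussian model of Chen et al. One explicit function $\rho_n$ describes the achievable region, up to that factor of two and a dimension-free additive error. The same function gives the gap of every optimally robust learner, with no factor of two.

It follows that the rise and fall of the gap is a property of the problem (Corollary 3), and that it can be as large as possible (Theorem 4). More data can even force the standard error itself to rise, and we determine exactly when (Theorem 5).

Finally, we consider arbitrary classes that contain a perfectly robust classifier (Theorem 6). There, more data only rescales the trade-off curve, up to a logarithm, and a continuum of different curves occurs.

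## 2 Related Work

**Trade-offs between the two errors.** Tsipras et al. (2019) and Dobriban et al. (2023) exhibit distributions on which no classifier is both optimally accurate and optimally robust. Our lower bounds apply even when such a classifier exists. Finite-sample trade-offs for particular estimators are analyzed by Chen et al. (2020), Min et al. (2021), Raghunathan et al. (2020), and Javanmard and Soltanolkotabi (2022). The closest algorithm-independent result is that of Zhang, Peng and Yang (2026). They find the minimax trade-off between the rates of the two excess risks for Hölder classes. To our knowledge, no earlier work shows that the gap must grow with $n$ for all robust learners.

**Sample complexity of robust learning.** Schmidt et al. (2018) separate standard from robust learning in a Gaussian model by passing to the posterior, an idea that we also use. Bhagoji et al. (2019) compute the optimal robust error for Gaussians, both with a known mean and under a Gaussian prior. Dan et al. (2020) give minimax rates. Montasser et al. (2022) characterize robust learnability, and Montasser (2026) and Hanneke and Shaeiri (2026) prove bounds linear in the VC dimension. These bounds concern the robust error alone.

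**Other relevant work.** Tramèr (2022) uses a midpoint argument to relate attack detection at radius $\varepsilon$ to classification at radius $\varepsilon/2$. Theorem 1 combines that idea with the classical device of testing unions of hypotheses through pairwise tests (see Goldenshluger et al., 2015). Chen et al. (2021) design arbitrary generalization curves for a fixed regression estimator, while our curves bind all optimal learners. Bousquet et al. (2022) show that the standard error on its own can always be made monotone. Theorem 6 adapts boosting by filtering with logistic weights (Bradley and Schapire, 2007).

## 3 Preliminaries

### 3.1 Notation

We write $\Phi$ for the standard normal CDF, with $\Phi^{-1}(x)=\infty$ for $x\ge1$, and $Z$ for a standard normal variable. Let $x_+=\max\{x,0\}$.

Fix a norm on $\mathbb R^d$. For $r>0$, $B(x,r)$ is the open ball, and $B(x,0)=\{x\}$. Open balls keep all the sets below Borel. For distributions with a density, closed balls give the same errors.

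### 3.2 Problem Setup

A classifier is a Borel map $f:\mathbb R^d\to\{\pm1\}$. For a distribution of $(X,Y)$ and a label $y$, let
$$R_r^y(f)=\Pr\big[Y=y\text{ and }f(z)\ne y\text{ for some }z\in B(X,r)\big].$$
Given an attack radius $\varepsilon>0$, the standard and robust errors are
$$L(f)=R_0^+(f)+R_0^-(f),\qquad R(f)=R_\varepsilon^+(f)+R_\varepsilon^-(f).$$

A learner is any randomized map from $n$ i.i.d. examples to a classifier. As usual, we assume that errors are measurable functions of the sample. A learning problem is a family of distributions, possibly with a prior. We write $\bar L$ and $\bar R$ for a learner's expected errors, averaged over the prior if there is one and maximized over the family otherwise.

A pair $(\alpha,\beta)$ is *achievable* if some learner has $\bar L\le\alpha$ and $\bar R\le\beta$. Let $L_n^*$ and $R_n^*$ be the infima of $\bar L$ and $\bar R$ over all learners. The cross generalization gap of a learner is
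$$g_n=\bar L-L_n^*.$$
It always lies between $0$ and $\bar R$.

## 4 Classification

### 4.1 The Half-Radius Law

Consider a pair of classifiers $h=(h_+,h_-)$, where $h_y$ is meant to be especially reliable on class $y$. Define
$$L^\circ(h)=R^+_{\varepsilon/2}(h_+)+R^-_{\varepsilon/2}(h_-),\qquad R^\circ(h)=R^-_{\varepsilon/2}(h_+)+R^+_{\varepsilon/2}(h_-).$$
Both quantities involve only the radius $\varepsilon/2$.

**Theorem 1** (Half-radius law, **proof in Appendix A**). *For every norm, the following hold by constructions that do not depend on the distribution.*

*(a) Every classifier $f$ yields a pair $h$ with $L^\circ(h)\le L(f)$ and $R^\circ(h)\le R(f)$.*

*(b) Any classifiers $f_0,f_1$ and any pair $h$ yield a classifier $f$ with*
$$L(f)\le L(f_0)+L^\circ(h),\qquad R(f)\le R(f_1)+R^\circ(h).$$

Fix any learning problem and any $n$, and consider three separate tasks:

1. Learn a classifier with standard error $\alpha$.
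2. Learn a classifier with robust error $\beta$.
3. Learn a pair with expected $L^\circ$ at most $\alpha$ and expected $R^\circ$ at most $\beta$.

If $(\alpha,\beta)$ is achievable, all three tasks are solvable. If all three are solvable, then $(2\alpha,2\beta)$ is achievable from the same sample. Beyond a factor of two, the half-radius task is therefore the only source of conflict between robustness and accuracy.

### 4.2 Gaussian Model

For the rest of this section, attacks are in $\ell_\infty$. Let $\mathcal D_\nu$ be the distribution with $Y$ uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N(Y\nu,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Chen et al. (2020) study $\mathcal D_\mu$ with all $\mu_j\ge0$.

A learner that knows the distribution needs no data, so something must be hidden. We hide only the signs. The data come from $\mathcal D_\nu$ with $\nu_j=s_j\mu_j$, where $s$ is uniform on $\{\pm1\}^d$, and the learner may know $\mu$ and $\Sigma$.

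If a learner commutes with coordinate sign flips, as the estimators of Chen et al. do, then $\bar L$ and $\bar R$ are its errors on the fixed distribution $\mathcal D_\mu$. Any learner can be symmetrized by random sign flips. Averaging and maximizing over $s$ therefore give the same achievable pairs.

Put $\lambda_j=n\mu_j^2/\sigma_j^2$ and define
$$\rho_n(r)^2=\sum_{j=1}^d\frac1{\sigma_j^2}\,\mathbb E\Big(\mu_j\big|\tanh(\lambda_j+\sqrt{\lambda_j}\,Z)\big|-r\Big)_+^2 .$$
Let $\mathcal A_n$ be the set of pairs $(\alpha,\beta)$ satisfying
$$\alpha\ge\Phi(-\rho_n(0)),\qquad\beta\ge\Phi(-\rho_n(\varepsilon)),\qquad\Phi^{-1}(\alpha)+\Phi^{-1}(\beta)\ge-2\rho_n(\varepsilon/2).$$
When $\rho_n(\varepsilon)>0$, let $M_n=\rho_n(\varepsilon)-\varepsilon\rho_n'(\varepsilon)$.

**Theorem 2** (Gaussian model, **proof in Appendix B**). *Fix any $d,\mu,\Sigma,\varepsilon$ and $n\ge1$, and let $\zeta=4(\rho_n(0)^2/n)^{1/4}$.*

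*(a) Every learner satisfies $(\bar L+\zeta,\bar R+\zeta)\in\mathcal A_n$.*

*(b) If $(\alpha,\beta)\in\mathcal A_n$ and $\alpha,\beta<1$, then $(2\alpha+\zeta,2\beta+\zeta)$ is achievable. The learner outputs a Boolean combination of at most four halfspaces.*

*(c) $|L_n^*-\Phi(-\rho_n(0))|\le\zeta$ and $|R_n^*-\Phi(-\rho_n(\varepsilon))|\le\zeta$.*

*(d) Suppose that $\rho_n(\varepsilon)\ge1/K$ and $\rho_n(0)\le K$. Every learner with $\bar R\le R_n^*+\Delta$ satisfies*
$$|\bar L-\Phi(-M_n)|\le C_K(\Delta+\zeta)^{1/4},$$
*where $C_K$ depends only on $K$.*

Parts (a) and (b) describe the achievable region. Since $\rho_n(0)^2\le\sum_j\mu_j^2/\sigma_j^2$, the error $\zeta$ vanishes as $n\to\infty$, uniformly over all dimensions and all models with bounded total signal-to-noise ratio.

Part (d) identifies the gap. Along a sequence of problems, call a learner *optimally robust* if $\bar R-R_n^*\to0$. Under the conditions of (d), as $n\to\infty$, all such learners have the same gap:
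$$g_n=\Phi(-M_n)-\Phi(-\rho_n(0))+o(1).$$
The function $\rho_n$ is convex, and $M_n$ is the value at $0$ of its tangent at $\varepsilon$. The gap thus measures the curvature of $\rho_n$.

To illustrate, we take the homogeneous model in the weak adversary regime of Chen et al. Here one linear classifier minimizes both population errors.

**Corollary 3** (**Proof in Appendix C**). *Let $\mu_j=\mu_0>\varepsilon$ and $\sigma_j=\sigma_0$ for all $j$. With $\mu_0$ and $\varepsilon$ fixed, let $n,d,\sigma_0\to\infty$ so that $d\mu_0^2/\sigma_0^2\to S^2$ and $n\mu_0^2/\sigma_0^2\to\lambda$, where $S,\lambda\in(0,\infty)$. The gap of every optimally robust learner converges to the same limit $g(\lambda)$. The function $g$ is continuous and strictly positive, and it tends to $0$ both as $\lambda\to0$ and as $\lambda\to\infty$.*

So the gap rises and then falls for every optimally robust learner. The next theorem gives a bound at every level of robust error.

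**Theorem 4** (Maximal expansion, **proof in Appendix C**). *Fix $\beta\in(0,1/2)$ and $\eta>0$. There is a Gaussian model with all $\mu_j=\mu_0>\varepsilon$, and there are sample sizes $n_1<n_2<n_3$, such that:*

*(a) Robust error $\beta$ is achievable at $n_1$ and at $n_2$. At $n_3$, the pair $(\eta,\eta)$ is achievable.*

*(b) $L^*_{n_1}\ge\beta-\eta$. Hence every learner with $\bar R\le\beta$ has $g_{n_1}\le\eta$.*

*(c) At $n_2$, every learner has*
$$g_{n_2}\ge\Phi\big(2\Phi^{-1}(\beta)-\Phi^{-1}(\bar R)\big)-\eta.$$
*In particular, every learner with $\bar R\le\beta$ has $g_{n_2}\ge\beta-\eta$.*

This also applies to individual distributions. Suppose a learner guarantees expected robust error $\beta$ for every sign vector. Its gap at $n_1$ is then at most $\eta$ for every sign vector. By Markov's inequality, its gap at $n_2$ is at least $\beta-\sqrt\eta$ for all but a $\sqrt\eta$ fraction of them.

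In Theorem 4 the gap grows because the standard learner improves. The robust learner's own standard error can also be forced upward.

Call $(\alpha_k,\beta_k)_{k\le m}$ a *forced curve* if there is a sequence of Gaussian models and sample sizes $n_1<\dots<n_m$ with the following properties. The size $n_1$ tends to infinity and $\rho_{n_m}(0)$ stays bounded. At each $n_k$, the errors $(\bar L,\bar R)$ of every optimally robust learner converge to $(\alpha_k,\beta_k)$.

**Theorem 5** (Forced curves, **proof in Appendix C**). *Let $1/2>\beta_1>\dots>\beta_m>0$ and $\alpha_k\in(0,1/2)$. Put $p_k=-\Phi^{-1}(\alpha_k)$ and $q_k=-\Phi^{-1}(\beta_k)$. The curve is forced if and only if $q_k(p_k-q_k)$ is nonnegative and nondecreasing in $k$. In particular, every finite sequence in $(0,1/2)$ occurs as the standard errors of a forced curve.*

For example, take $(p_1,q_1)=(3,1/4)$ and $(p_2,q_2)=(7/4,1)$. More data lowers the optimal robust error from about 40% to 16%. It also raises the standard error of every optimally robust learner from about 0.13% to 4%.

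### 4.3 Discussion

The proofs show that a learner effectively faces a Gaussian whose mean is the posterior mean. A feature with $\mu_j>\varepsilon$ and an uncertain sign has posterior mean below $\varepsilon$ in absolute value. It behaves like a non-robust feature in the sense of Tsipras et al. (2019). Many such features improve accuracy together, long before any of them is known well enough to improve robustness.

Theorem 2 also shows what new methods can gain. In the limit of Corollary 3,
$$M<2\rho(\varepsilon/2)-\rho(\varepsilon)<\rho(0).\tag{1}$$
Optimal robustness forces standard error $\Phi(-M)$. Allowing twice the optimal robust error permits standard error $2\Phi(\rho(\varepsilon)-2\rho(\varepsilon/2))$. For large $S$, this is exponentially smaller than $\Phi(-M)$, and still exponentially larger than the standard optimum.

The Bernoulli model of Chen et al. behaves differently. In its weak adversary regime, rounding each coordinate to its two possible values undoes every attack, as in Schmidt et al. (2018). The best standard learner can then be made optimally robust, so the gap in that regime is due to the algorithm.

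## 5 Noise-Free Classes

We now let $\mathcal H$ be any class of classifiers and use any norm. The problem consists of all distributions on which some member of $\mathcal H$ has zero robust error.

Let $N(\alpha,\beta)$ be the least $n\ge1$ at which $(\alpha,\beta)$ is achievable. For $t\ge1$, put $\Gamma(t)=N\big(\tfrac1{6t},\tfrac16\big)$.

**Theorem 6** (**Proof in Appendix D**). *The following hold for all $0<\alpha\le\beta\le1/40$.*

*(a) There is a universal constant $C$ such that, for every class,*
$$\frac{\Gamma(\beta/\alpha)-2}{12\beta}\le N(\alpha,\beta)\le C\,\frac{\Gamma(\beta/\alpha)}{\beta}\log\frac1\alpha .$$

*(b) Let $\psi$ be nondecreasing on $[1,\infty)$, with $\psi(t)/t$ nonincreasing and at least $1$. There is a class on $\mathbb R$, depending only on $\psi$ and $\varepsilon$, for which one fixed classifier always has zero standard error, and yet*
$$\frac{\psi(\beta/\alpha)}{320\beta}\le N(\alpha,\beta)\le\frac{4\psi(\beta/\alpha)}{\beta}.$$

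Part (a) says that more data shrinks the achievable frontier toward the origin without changing its shape, up to a logarithm.

Part (b) covers essentially all shapes. The function $\Gamma$ is nondecreasing, and part (a) gives $\Gamma(t')/t'=O(\log(2t'))\,\Gamma(t)/t$ for $t'\ge t$. Moreover, $\Gamma(t)=\Omega(t)$ whenever standard learning itself has error $\Omega(1/n)$.

For instance, $\psi(t)=\max\{t,Dt^\theta\}$ with $D\ge1$ and $\theta\in[0,1]$ gives
$$N(\alpha,\beta)\asymp\frac1\alpha+\frac{D}{\alpha^\theta\beta^{1-\theta}}.$$
Each of these power laws is therefore unavoidable in some problem that has a perfect classifier.

## 6 Conclusion

The growth of the cross generalization gap with more data can be an information-theoretic necessity. In every binary problem, the conflict between accuracy and robustness is governed by a learning task at half the attack radius. In the Gaussian model this yields an explicit achievable region and a formula for the gap of all optimally robust learners.

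Our description of the full region loses a factor of two, and the Gaussian bounds are informative only for errors larger than $\zeta$. We leave the exact frontier and the multiclass case open.

## References

- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. COLT 2022.
- J. Bradley, R. Schapire. FilterBoost: regression and classification on large datasets. NIPS 2007.
- L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. NeurIPS 2021.
- L. Chen, Y. Min, M. Zhang, A. Karbasi. More data can expand the generalization gap between adversarially robust and standard models. ICML 2020.
- C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML 2020.
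- E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. IEEE Trans. Inf. Theory, 2023.
- A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. Electron. J. Stat., 2015.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- A. Javanmard, M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. Ann. Statist., 2022.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR 2018.
- Y. Min, L. Chen, A. Karbasi. The curious case of adversarially robust models. UAI 2021.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS 2022.
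- A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. ICML 2020.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. NeurIPS 2018.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR 2014.
- F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. ICML 2022.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR 2019.
- Y. Zhang, J. Peng, Y. Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

# Appendices

## A Proof of Theorem 1

The attack radius can be moved from one class to the other.

**Lemma 7.** *Let $r,r',u,u'\ge0$ satisfy $r+r'=u+u'=\varepsilon$. Every classifier $f$ yields a classifier $f'$ such that $R^+_u(f')\le R^+_r(f)$ and $R^-_{u'}(f')\le R^-_{r'}(f)$ under every distribution.*

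*Proof.* Let $E=\{x:f=+1\text{ on }B(x,r)\}$, and let $f'$ be positive exactly on $\bigcup_{x\in E}B(x,u)$. The set $E$ is closed if $r>0$, and the union is open if $u>0$, so $f'$ is Borel. The first inequality is immediate.

Two balls whose radii sum to $\varepsilon$ intersect exactly when their centers are at distance less than $\varepsilon$. If $f=-1$ on $B(x',r')$, then $x'$ is at distance at least $\varepsilon$ from every point of $E$. Hence $f'=-1$ on $B(x',u')$, which gives the second inequality. ∎

*Proof of Theorem 1.* For (a), obtain $h_+$ from $f$ by moving the radii $(0,\varepsilon)$ to $(\varepsilon/2,\varepsilon/2)$. Obtain $h_-$ by moving $(\varepsilon,0)$ to $(\varepsilon/2,\varepsilon/2)$. Adding the inequalities of Lemma 7 proves the claim.

For (b), put $r_0=0$ and $r_1=\varepsilon$. Let $f_{00}=f_0$ and $f_{11}=f_1$. Obtain $f_{01}$ from $h_+$ by moving $(\varepsilon/2,\varepsilon/2)$ to $(0,\varepsilon)$. Obtain $f_{10}$ from $h_-$ by moving $(\varepsilon/2,\varepsilon/2)$ to $(\varepsilon,0)$. Define
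$$f=\max_{i\in\{0,1\}}\ \min_{j\in\{0,1\}}f_{ij}.$$
If $f_{i0}$ and $f_{i1}$ are positive at a point, so is $f$. If $f_{0j}$ and $f_{1j}$ are negative at a point, so is $f$. Therefore
$$R^+_{r_i}(f)\le\sum_jR^+_{r_i}(f_{ij}),\qquad R^-_{r_j}(f)\le\sum_iR^-_{r_j}(f_{ij}).$$
By Lemma 7, the sum of these two inequalities at index $0$ is the claim for $L$. Their sum at index $1$ is the claim for $R$. ∎

## B Proof of Theorem 2

We first treat a known mean. Let $v_r$ minimize $v^\top\Sigma^{-1}v$ subject to $\|v-\nu\|\le r$, and let $\rho_\nu(r)^2$ be the minimum. For $\ell_\infty$ and diagonal $\Sigma$, the vector $v_r$ is $\nu$ soft-thresholded at $r$, so
$$\rho_\nu(r)^2=\sum_j(|\nu_j|-r)_+^2/\sigma_j^2 .$$
For $\rho\ge0$, put $\Psi_\rho(x)=\Phi(\Phi^{-1}(x)+2\rho)$. This function is increasing and concave on $[0,1]$, because its derivative is $e^{-2\rho\Phi^{-1}(x)-2\rho^2}$.

The next lemma holds for every norm and every positive definite $\Sigma$. The value $\Phi(-\rho_\nu(\varepsilon))$ of the optimal robust error is due to Bhagoji et al. (2019).

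**Lemma 8.** *The following hold under $\mathcal D_\nu$.*

*(a) For all $r\ge0$ and $\tau\in\mathbb R$, some halfspace has $R_r^\pm=\frac12\Phi(-\rho_\nu(r)\mp\tau)$. If $\rho_\nu(r)=0$, a random constant classifier is used instead, and the equality holds in expectation.*

*(b) Every $f$ satisfies $L(f)\ge\Phi(-\rho_\nu(0))$, $R(f)\ge\Phi(-\rho_\nu(\varepsilon))$, and $1-R(f)\le\Psi_{\rho_\nu(\varepsilon/2)}(L(f))$.*

*(c) If $\rho=\rho_\nu(\varepsilon)>0$ and $R(f)=\Phi(-\rho)+\Delta$, then*
$$\big|L(f)-\Phi(-v_\varepsilon^\top\Sigma^{-1}\nu/\rho)\big|\le e^{\rho_\nu(0)^2}(2\Delta/\rho)^{1/4}.$$

*Proof.* Change coordinates so that $\Sigma=I$. This replaces the attack norm by another norm.

(a) Let $w=v_r/\rho_\nu(r)$. Since $v_r$ is the point of the closed ball around $\nu$ nearest to the origin, the minimum of $\langle w,\cdot\rangle$ on that ball is $\rho_\nu(r)$. So $\operatorname{sign}(\langle w,x\rangle+\tau)$ has the stated errors. If $\rho_\nu(r)=0$, output the constant $+1$ with probability $\Phi(\tau)$ and the constant $-1$ otherwise.

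(b) The attack $x\mapsto x+cy(v_r-\nu)$ is allowed for $0\le c<1$. Letting $c\to1$ shows that $R_r^y$ under $\mathcal D_\nu$ is at least $R_0^y$ under $\mathcal D_{v_r}$. The Bayes error of $\mathcal D_{v_r}$ is $\Phi(-\rho_\nu(r))$, which gives the first two bounds.

The two classes of $\mathcal D_{v_r}$ are unit Gaussians at distance $2\rho_\nu(r)$. By the Neyman–Pearson lemma, every classifier therefore satisfies
$$1-2R_r^{y}\le\Psi_{\rho_\nu(r)}(2R_r^{-y}).$$
Take $r=\varepsilon/2$ and the pair $h$ from Theorem 1(a). Apply this inequality to $h_+$ with $y=-1$ and to $h_-$ with $y=+1$, and average. Concavity gives $1-R^\circ(h)\le\Psi_{\rho_\nu(\varepsilon/2)}(L^\circ(h))$, and the third bound follows.

(c) Let $\gamma$ be the standard Gaussian measure, and let $E$ be the set where $f$ differs from $\operatorname{sign}\langle v_\varepsilon,\cdot\rangle$. By the proof of (b), $\Delta$ is at least the excess error of $f$ under $\mathcal D_{v_\varepsilon}$. Thus
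$$\Delta\ge e^{-\rho^2/2}\int_E|\sinh\langle v_\varepsilon,x\rangle|\,d\gamma\ge\rho e^{-\rho^2/2}\,\frac{\gamma(E)^2}2.$$
The last step uses $|\sinh u|\ge|u|$ and the fact that $|Z|$ has density at most $1$. By Cauchy–Schwarz, $E$ has probability at most $e^{\rho_\nu(0)^2/2}\gamma(E)^{1/2}$ under $\mathcal N(\pm\nu,I)$. Combining these bounds with $\rho\le\rho_\nu(0)$ proves the claim. ∎

We next reduce learning to the case of a known mean. Put $a_j=\mu_j/\sigma_j$. Given the sample $(x_i,y_i)_{i\le n}$, the signs are independent, with means
$$b_j=\tanh\Big(\mu_j\sigma_j^{-2}\sum_iy_ix_{ij}\Big).$$
The variables $|b_j|$ are independent and distributed as $|\tanh(\lambda_j+\sqrt{\lambda_j}Z)|$. Define
$$\hat\nu_j=b_j\mu_j,\qquad\hat\rho=\rho_{\hat\nu},\qquad\hat U=\sum_j(|\hat\nu_j|-\varepsilon)_+/\sigma_j^2,\qquad\hat C=\hat\rho(\varepsilon)^2+\varepsilon\hat U.$$
Then $\mathbb E\hat\rho(r)^2=\rho_n(r)^2$, and $\hat C$ is the quantity $v_\varepsilon^\top\Sigma^{-1}\nu$ of Lemma 8(c) for $\nu=\hat\nu$. Differentiating $\rho_n^2$ gives
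$$M_n=\frac{\mathbb E\hat C}{\rho_n(\varepsilon)},\qquad\rho_n(\varepsilon)\big(M_n-\rho_n(\varepsilon)\big)=\varepsilon\,\mathbb E\hat U.\tag{2}$$
Let $\hat L$ and $\hat R$ be the errors of the learner's output under $\mathcal D_{\hat\nu}$.

**Lemma 9.** *Let $\kappa=\sum_ja_j^4\,\mathbb E(1-b_j^2)$.*

*(a) $\kappa\le2\rho_n(0)^2/n$.*

*(b) For every learner, $|\bar L-\mathbb E\hat L|\le2\sqrt\kappa$ and $|\bar R-\mathbb E\hat R|\le2\sqrt\kappa$.*

*(c) $\mathbb E|\hat\rho(r)-\rho_n(r)|\le\sqrt2\,\kappa^{1/4}$ for every $r\ge0$, and $\mathbb E|\hat C-\mathbb E\hat C|\le2\sqrt\kappa$.*

*Proof.* (a) The law $\mathcal N(\lambda,\lambda)$ has density $e^{u-\lambda/2}$ with respect to $\mathcal N(0,\lambda)$. Symmetrizing in $u$ gives $\mathbb E\operatorname{sech}(\lambda+\sqrt\lambda Z)=e^{-\lambda/2}$. Since $1-\tanh^2\le\operatorname{sech}$, we get $\mathbb E(1-b_j^2)\le e^{-\lambda_j/2}$. Therefore
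$$\rho_n(0)^2\ge\sum_ja_j^2(1-e^{-\lambda_j/2})\ge\sum_ja_j^2\,\frac{\lambda_j}2\,e^{-\lambda_j/2}\ge\frac{n\kappa}2.$$

(b) Condition on the sample and on the learner's randomness. Each error is then the probability of a fixed set of examples. It suffices to bound the total variation distance between $\mathcal D_{\hat\nu}$ and the posterior mixture of the $\mathcal D_\nu$.

After centering and rescaling, we must compare $\mathcal N(0,I)$ with the mixture of $\mathcal N(\xi,I)$. Here the variables $\xi_j=a_j(s_j-b_j)$ are independent, with mean zero and variance $a_j^2(1-b_j^2)$. Let $Q=\sum_ja_j^4(1-b_j^2)$, so that $\mathbb EQ=\kappa$.

Suppose $a_j\le1/2$, and let $\xi_j'$ be an independent copy of $\xi_j$. Then $|\xi_j\xi_j'|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, the $\chi^2$-divergence in this coordinate satisfies
$$1+\chi^2=\mathbb Ee^{\xi_j\xi_j'}\le1+a_j^4(1-b_j^2)^2.$$
Together, these coordinates contribute total variation at most $\min\{1,\frac12\sqrt{e^Q-1}\}\le\sqrt Q$.

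On the coordinates with $a_j>1/2$, the variances of the $\xi_j$ sum to at most $4Q$. The distance between $\mathcal N(\xi,I)$ and $\mathcal N(0,I)$ is at most $\|\xi\|_2/2$. By convexity, these coordinates also contribute at most $\sqrt Q$. Finally, $\mathbb E[2\sqrt Q]\le2\sqrt\kappa$.

(c) The $j$th summand of $\hat\rho(r)^2$, or of $\hat C$, is a $2a_j^2$-Lipschitz function of $|b_j|\in[0,1]$. Comparing it with its value at $|b_j|=1$ bounds its variance by
$$4a_j^4\,\mathbb E(1-|b_j|)^2\le4a_j^4\,\mathbb E(1-b_j^2).$$
So both sums have variance at most $4\kappa$. For the first claim, also use $|\hat\rho-\rho_n|\le|\hat\rho^2-\rho_n^2|^{1/2}$. ∎

*Proof of Theorem 2.* Put $\omega=\kappa^{1/4}$. Lemma 9(a) gives $\zeta\ge3.3\,\omega$. All claims are trivial if $\omega>1$, so assume $\omega\le1$.

By Lemma 9(b), replacing $\bar L,\bar R$ with $\mathbb E\hat L,\mathbb E\hat R$ costs at most $2\omega$. The function $\Phi$ is $0.4$-Lipschitz. By Lemma 9(c), replacing one occurrence of $\hat\rho(r)$ inside $\Phi$ with $\rho_n(r)$ costs at most $0.6\,\omega$ in expectation.

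(c) The lower bounds follow from Lemma 8(b) with $\nu=\hat\nu$. The upper bounds follow from Lemma 8(a) with $\tau=0$, since the learner can compute $\hat\nu$. The total cost is at most $2.6\,\omega\le\zeta$.

(a) The first two constraints follow from (c). Lemma 8(b) and Jensen's inequality give
$$1-\mathbb E\hat R\le\Psi_{\rho_n(\varepsilon/2)}(\mathbb E\hat L)+1.2\,\omega.$$
Hence $1-(\bar R+\zeta)\le\Psi_{\rho_n(\varepsilon/2)}(\bar L+\zeta)$, which is the third constraint.

(b) Apply Lemma 8(a) with $\nu=\hat\nu$. Take $f_0$ and $f_1$ at radii $0$ and $\varepsilon$, with offset $0$. Take $h_\pm$ at radius $\varepsilon/2$ with offsets $\pm\tau$, where $\tau=(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha))/2$. Theorem 1(b) gives a classifier with
$$\mathbb E\hat L\le\mathbb E\big[\Phi(-\hat\rho(0))+\Phi(-\hat\rho(\varepsilon/2)-\tau)\big],$$
$$\mathbb E\hat R\le\mathbb E\big[\Phi(-\hat\rho(\varepsilon))+\Phi(-\hat\rho(\varepsilon/2)+\tau)\big].$$
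With $\rho_n$ in place of $\hat\rho$, the definition of $\mathcal A_n$ bounds the right sides by $2\alpha$ and $2\beta$. The total cost is at most $3.2\,\omega\le\zeta$. The construction of Lemma 7 maps halfspaces to halfspaces, so the output has the stated form.

(d) The variable $\hat\Delta=\hat R-\Phi(-\hat\rho(\varepsilon))$ is nonnegative, and $\mathbb E\hat\Delta\le\Delta+2\zeta$. By Lemma 9(c) and Markov's inequality, the event
$$G=\{\hat\rho(\varepsilon)\ge1/(2K),\ \hat\rho(0)\le2K\}$$
fails with probability $O_K(\omega)$. On $G$, Lemma 8(c) gives
$$\big|\hat L-\Phi(-\hat C/\hat\rho(\varepsilon))\big|\le e^{4K^2}(4K\hat\Delta)^{1/4}.$$
Since $\mathbb E\hat C\le K^2$, equation (2) and Lemma 9(c) give
$$\mathbb E\big[\mathbf 1_G\,|\hat C/\hat\rho(\varepsilon)-M_n|\big]=O_K(\omega).$$
Take expectations, apply Jensen's inequality, and use $\omega\le\zeta^{1/4}$. ∎

## C Proofs of Corollary 3 and Theorems 4 and 5

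Write $T_\lambda=|\tanh(\lambda+\sqrt\lambda Z)|$. It tends in probability to $0$ as $\lambda\to0$, and to $1$ as $\lambda\to\infty$. The proof of Lemma 9(a) and the bound $|\tanh u|\le|u|$ give
$$1-e^{-\lambda/2}\le\mathbb ET_\lambda^2\le\lambda+\lambda^2.\tag{3}$$

*Proof of Corollary 3.* Here $\zeta\to0$, and $\rho_n(r)$ converges to
$$\rho(r)=S\big(\mathbb E(T_\lambda-r/\mu_0)_+^2\big)^{1/2}.$$
The variable $T_\lambda$ has positive density on $(0,1)$, so $\rho(\varepsilon)>0$. By (2), $M_n$ converges to $M=\rho(\varepsilon)-\varepsilon\rho'(\varepsilon)$. Theorem 2(c) and (d) give
$$g(\lambda)=\Phi(-M)-\Phi(-\rho(0)),$$
which is continuous in $\lambda$.

For $0\le u<u'<1$,
$$2\big(T_\lambda-\tfrac{u+u'}2\big)_+\le(T_\lambda-u)_++(T_\lambda-u')_+,$$
with strict inequality when $u<T_\lambda<u'$. By the triangle inequality in $L^2$, $\rho$ is strictly convex on $[0,\varepsilon]$. This proves (1), and hence $g(\lambda)>0$.

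As $\lambda\to0$, we have $0\le M\le\rho(0)\to0$. As $\lambda\to\infty$, both $M$ and $\rho(0)$ tend to $S$. ∎

*Proof of Theorem 4.* Let $z=-\Phi^{-1}(\beta)$. Choose $A$ and $\theta\in(0,1)$ with
$$z<(1-\theta)A<A<z+\eta/4,$$
and put $\mu_0=\varepsilon/\theta$. For a large integer $k$, take one coordinate with $a_j=A$ and $k^6$ coordinates with $a_j^2=k^{-4}$. Let $(n_1,n_2,n_3)=(k,k^3,k^5)$. At each of these sizes, for $r\le\varepsilon$,
$$\rho_n(r)^2=A^2(1-r/\mu_0)^2+k^2\,\mathbb E(T_{n/k^4}-r/\mu_0)_+^2+o(1).$$
Since $\rho_n(0)^2\le A^2+k^2\,\mathbb ET_{n/k^4}^2$, the bound (3) and $T_\lambda\le1$ give $\zeta\to0$ at all three sizes. The second term behaves as follows.

- At $n_1$, it tends to $0$ for every $r$, by (3).
- At $n_2$, it tends to infinity for $r=0$, by (3). For fixed $r>0$, it is at most $k^2\Pr[|k^{-1}+k^{-1/2}Z|>r/\mu_0]$, which tends to $0$.
- At $n_3$, it tends to infinity for every $r\le\varepsilon$.

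By Theorem 2(c), $R^*_{n_1}$ and $R^*_{n_2}$ tend to $\Phi(-(1-\theta)A)<\beta$, while $R^*_{n_3}\to0$. This proves (a). Also $L^*_{n_1}\to\Phi(-A)>\beta-\eta$, which proves (b).

For (c), let $F(c,x)=\Phi(-c-\Phi^{-1}(x))$. This function is $1$-Lipschitz in $c$, and for fixed $c$ it is uniformly continuous in $x\ge0$. Theorem 2(a) gives
$$\bar L+\zeta\ge F\big(2\rho_{n_2}(\varepsilon/2),\bar R+\zeta\big).$$
Now $2\rho_{n_2}(\varepsilon/2)\to(2-\theta)A<2z+\eta/2$, and $L^*_{n_2}\to0$. So for large $k$, every learner has $g_{n_2}\ge F(2z,\bar R)-\eta$. ∎

*Proof of Theorem 5.* Suppose the curve is forced. By Theorem 2(c) and (d), $\rho_{n_k}(\varepsilon)\to q_k$ and $M_{n_k}\to p_k$. The posterior mean $\hat\nu$ is a martingale in $n$, and $\hat U$ is a nonnegative convex function of it. So $\mathbb E\hat U$ is nonnegative and nondecreasing in $n$. Equation (2) gives the condition.

Conversely, assume the condition. Let $x_k>0$ and $y_k\ge0$ be the increments of $q_k^2$ and of $q_k(p_k-q_k)$, with both sequences starting from $0$. For a large integer $\ell$, put
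$$y_k'=y_k+\frac1\ell,\qquad\theta_k=\frac{y_k'}{x_k+y_k'},\qquad S_k^2=\frac{(x_k+y_k')^2}{x_k}.$$
The $k$th group has $\ell^{2k-1}$ coordinates, each with $\mu_j=\varepsilon/\theta_k$ and $a_j^2=S_k^2/\ell^{2k-1}$. Let $n_k=\ell^{2k}$. Then $\rho_n(0)^2\le\sum_kS_k^2$ stays bounded as $\ell\to\infty$.

At size $n_k$, the groups $i\le k$ have $\lambda_j\to\infty$, and the others have $\lambda_j\to0$. Therefore
$$\rho_{n_k}(\varepsilon)^2=\sum_{i\le k}S_i^2(1-\theta_i)^2+o(1)\to\sum_{i\le k}x_i,$$
$$\varepsilon\,\mathbb E\hat U=\sum_{i\le k}S_i^2\theta_i(1-\theta_i)+o(1)\to\sum_{i\le k}y_i.$$
By (2), $\rho_{n_k}(\varepsilon)\to q_k$ and $M_{n_k}\to p_k$. Theorem 2(c) and (d) show that the curve is forced.

For the last claim, take any positive $p_1,\dots,p_m$. Let $q_k$ be a geometric sequence with ratio $2\max_ip_i/\min_ip_i$ and with $q_m=\frac12\min_ip_i$. Then
$$q_{k+1}(p_{k+1}-q_{k+1})\ge q_k\max_ip_i\ge q_k(p_k-q_k)\ge0.\qquad∎$$

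## D Proof of Theorem 6

Write $t=\beta/\alpha$ and $\Gamma=\Gamma(t)$. For a distribution $P$, let $P[\cdot]$ denote expectation over one example.

*Lower bound in (a).* Suppose $(\alpha,\beta)$ is achievable with $n$ examples, and put $p=12\beta$. Given examples from a distribution $Q$ in the problem, draw one example $e$. The mixture $P=(1-p)\delta_e+pQ$ is almost surely in the problem too.

Simulate $n$ draws from $P$, conditioned on at most $\lceil pn\rceil$ of them coming from the component $Q$, and run the learner. The conditioning event has probability at least $1/2$. The expected errors under $Q$ are therefore at most $2\alpha/p=1/(6t)$ and $2\beta/p=1/6$. Hence $\Gamma\le pn+2$.

*Upper bound in (a).* Assume $\Gamma<\infty$. Put $b=\beta/24$, $a=b/t$ and $T=\lceil40\ln(1/a)\rceil$. Maintain two functions $U,V$ on examples, initially equal to $a$ and $b$. In each of $T$ rounds, do the following.

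1. Set $u=U/(1+U)$, $v=V/(1+V)$ and $w=(u+v+b)/3$.
2. Draw fresh examples from the data distribution $P$, accepting each with probability $w$, until $\Gamma$ are accepted. Run the learner defining $\Gamma$ on them.
3. Let $\ell_0$ and $\ell_1$ indicate the standard and robust errors of its output. Multiply $U$ by $1+\frac34(\ell_0-\frac13)$ and $V$ by $1+\frac34(\ell_1-\frac13)$.

Output the majority vote $f$ of the $T$ classifiers.

The accepted examples follow the distribution proportional to $wP$, which is in the problem. Conditional on the earlier rounds, and using $u,v\le3w$,
$$\mathbb EP[tu\ell_0+v\ell_1]\le3\,\mathbb EP[w(t\ell_0+\ell_1)]\le P[w].$$
The potential $W=P[t\ln(1+U)+\ln(1+V)]$ is initially at most $2b$. In one round it increases by at most
$$\tfrac34P\big[tu(\ell_0-\tfrac13)+v(\ell_1-\tfrac13)\big].$$
Since $t\ge1$, this has expectation at most $b/4$.

If $f$ makes a standard error on an example, so did at least half of the $T$ classifiers. On that example,
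$$\ln U\ge\ln a+\tfrac T2\ln\tfrac98\ge T/40.$$
The same holds for robust errors and $V$. Therefore
$$\mathbb E[tL(f)+R(f)]\le\frac{40}T\Big(2b+\frac{Tb}4\Big)\le12b=\frac\beta2.$$

Each draw is accepted with conditional probability at least $b/3$. By a Chernoff bound, $\lceil24T\Gamma/b\rceil$ draws suffice except with probability $e^{-T}\le\alpha/2$. Stopping at this budget, with an arbitrary output on failure, achieves $(\alpha,\beta)$.

*Construction for (b).* Scale so that $\varepsilon=1$. For each $i\ge2$, put $t_i=2^i$ and $k_i=\lceil\psi(t_i)/t_i\rceil$. Component $i$ consists of one anchor cell and $k_i$ groups of $t_i$ cells. All cells are disjoint intervals of the form $(c-2,c+2)$. Each cell has a positive point $c+\frac14$ and a negative point $c-\frac14$.

A member of $\mathcal H$ selects one component and one point in each of its cells. Exactly one selected point in each group is positive, and the anchor's point is negative. The classifier equals the selected point's label on the unit ball around that point. Everywhere else it is $+1$ on the rationals and $-1$ on the irrationals.

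This classifier is robustly correct only at the selected points. So the rule $\operatorname{sign}(x-c)$ on each cell has zero standard error for every distribution in the problem.

*Upper bound in (b).* Any one example identifies the component. On each observed cell, predict the observed label throughout the cell. The expected unobserved mass of $m$ points is at most $m/n$. There are two cases.

- If $t_i\ge t$, predict $-1$ on unobserved cells. Both expected errors are at most $k_i/n\le2\psi(t)/(tn)$.
- If $t_i<t$, predict $\operatorname{sign}(x-c)$ on unobserved cells. The standard error is zero, and the expected robust error is at most $(k_it_i+1)/n\le3\psi(t)/n$.

In both cases, $n=\lceil3\psi(t)/\beta\rceil$ suffices.

*Lower bound in (b).* Choose $i$ with $4t\le t_i<8t$, and let $m=k_it_i\ge\psi(t)$. Choose the positive cell of each group uniformly and independently. Spread mass $p=40\beta$ evenly over the $m$ selected points of the groups, and put the rest on the anchor. Suppose $n\le m/(8p)$.

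In a given group, the positive cell is observed with probability at most $1/8$. More than half of the cells are observed with probability at most $1/4$. So with probability at least $1/2$, there are $u\ge t_i/2\ge2$ unobserved cells and the positive cell is among them. Given the sample, it is then uniform among these $u$ cells.

Suppose the learner predicts $+1$ at the positive point of $j$ of them. In conditional expectation, it makes at least $1-j/u$ standard errors in this group. A cell's positive point is an allowed perturbation of its negative point, so it also makes at least $j(1-1/u)\ge j/2$ robust errors. For every $j$,
$$\frac{t_i}2\Big(1-\frac ju\Big)+\frac j2\ge\frac u2\ge\frac{t_i}4.$$
Each point has mass $p/m$. Summing over the groups gives
$$\frac{t_i}2\bar L+\bar R\ge\frac p8=5\beta.$$
If $(\alpha,\beta)$ were achieved, the left side would be less than $4t\alpha+\beta=5\beta$. Therefore $N(\alpha,\beta)>m/(8p)\ge\psi(t)/(320\beta)$. ∎
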